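\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ship}[1]{\rightarrow_{#1}}

\title{Constant-factor approximability of {\sc Sink Location}\\
on undirected dynamic networks\\ with arbitrarily many scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A dynamic network is a graph whose edges have capacities and transit times. In the $k$-{\sc Sink Location} problem, $k$ sinks must be placed so that a given supply can be routed to them as early as possible. Since shelters are built before the supply is known, we consider a list of supply scenarios on one network and minimize the worst evacuation time. The routing is splittable and may depend on the scenario. We show that on general undirected networks this problem admits a deterministic polynomial-time constant-factor approximation. The constant is large, but it depends neither on $k$ nor on the number of scenarios. The result also holds when the vertices have arbitrary opening costs, and the budget is never exceeded. It extends to implicit sets of scenarios: whenever a worst scenario for given sinks can be found within a factor $\alpha$, sinks can be located within a factor $O(\alpha)$. On the negative side, unless $P=NP$, neither the relative regret nor the expected evacuation time can be approximated within a factor $2^n$ on $n$-vertex undirected networks, even with three scenarios.
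\end{abstract}

\section{Introduction}

Flows over time, introduced by Ford and Fulkerson~\cite{FF62}, describe movement through a network in which both distance and congestion cause delay. They are the standard model for evacuation. When the shelters are given, the algorithm of Hoppe and Tardos~\cite{HT00} finds a quickest evacuation in polynomial time. Choosing the shelters is the $k$-{\sc Sink Location} problem. Belmonte, Higashikawa, Katoh and Okamoto~\cite{BHKO15} gave an FPTAS for it on general undirected networks for every fixed $k$, and showed that it is $W[2]$-hard when parameterized by $k$. In their setting the number of people at each vertex is known. In practice it changes with the hour, the season and the disaster, while the shelters stay where they are. In this paper, we study how well a single set of sinks can be chosen for many scenarios at once, when the network is a general undirected graph and $k$ is part of the input.

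{\em Related work.} Exact algorithms are known for one sink on trees~\cite{MUMF06}, for $k$ sinks on paths~\cite{HGK14}, and for $k$ sinks on trees with confluent flows~\cite{CG18}. Uncertain supplies have been studied at length in the minimax regret model, again on paths and trees; see Higashikawa, Golin and Katoh~\cite{HGK14a} and Golin and Sandeep~\cite{GS18}. On general networks, robust evacuation planning has been approached by mathematical programming, see for example~\cite{KBMO26}. We know of no earlier polynomial-time approximation for general dynamic networks whose ratio is independent of the number of scenarios.

Two limiting cases have their own literature. When capacities are very large, the problem becomes $k$-{\sc Center}, or $k$-{\sc Supplier} if only some vertices may be opened. For these, Hochbaum and Shmoys~\cite{HS86} obtained the optimal ratios $2$ and $3$. When transit times are zero, the evacuation time is the congestion of a static flow, and a single scenario gives the {\sc Simultaneous Source Location} problem of Andreev et al.~\cite{AGGMM09}. They achieve the optimal number of facilities with congestion $O(\log^2 n\log\log n)$. For unit supplies, John, Meierhans and Probst Gutenberg~\cite{JMP26} recently obtained the ratio $\tilde O(\log^{1.5}n)$. Both results replace the graph by a tree that preserves cuts but not distances. Zero transit times and one scenario for each vertex give the classical {\sc Source Location} problem, whose minimum-cost version has a logarithmic approximation threshold when capacities may not be exceeded~\cite{SMF08}.

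{\em Some definitions.} A {\em dynamic network} ${\cal N}=(G,c,\tau)$ consists of a simple undirected graph $G=(V,E)$ with $n$ vertices, positive integer {\em capacities} $c(e)$ and nonnegative integer {\em transit times} $\tau(e)$. As in~\cite{BHKO15}, an edge acts as two opposite arcs. Flow may enter an arc at rate at most $c(e)$, leaves it $\tau(e)$ time units later, and may split and wait at vertices. A {\em scenario} is a vector $\sigma\in\mathbb{N}^V$ of supplies. For a set $X$ of {\em sinks}, $\ev(X,\sigma)$ is the least time in which all of $\sigma$ can be sent to $X$. For a set $\Sigma$ of scenarios we put
\[\ev(X)=\max_{\sigma\in\Sigma}\ev(X,\sigma).\]
The {\sc Robust $k$-Sink Location} problem asks for at most $k$ sinks, at vertices or along edges, that minimize $\ev(X)$. We also allow positive integer {\em opening costs} $w(v)$ on the vertices. We write $w(X)=\sum_{v\in X}w(v)$ for a set $X\subseteq V$ and $w(y)=\sum_v w(v)y(v)$ for a vector $y$. A vertex is forbidden by giving it a cost above the budget.

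Time is continuous. If transit times are positive and some supply has to move, then the evacuation time in the discrete model is $\lceil\ev(X,\sigma)\rceil-1$~\cite{FT98}. This is within a factor $2$ of $\ev(X,\sigma)$, so our approximation guarantees carry over.

{\em Our contribution.} Our main result is that a deadline longer by a constant factor makes it possible to match the optimal cost, whatever the number of scenarios. Throughout the paper, $C=2^{29}$. We have not tried to optimize this constant.

\begin{theorem}
\label{thm:main}
There is a deterministic polynomial-time algorithm that, given an undirected dynamic network, opening costs $w$, a list $\Sigma$ of scenarios and a rational deadline $T>0$, returns a set $X\subseteq V$ such that $\ev(X)\leq C\cdot T$, and $w(X)\leq w(X^*)$ for every $X^*\subseteq V$ with $\ev(X^*)\leq T$.
\end{theorem}

\begin{corollary}
\label{cor:k}
{\sc Robust $k$-Sink Location} admits a polynomial-time $4C$-approximation on undirected dynamic networks, when $k$ and the list of scenarios are part of the input.
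\end{corollary}

Replacing the list by its coordinatewise maximum can lose a factor $|\Sigma|$. In fact, Proposition~\ref{prop:single} shows that in general no single supply vector can stand in for the list, even up to constant factors.

The scenarios need not be listed. An {\em $\alpha$-adversary} for $\Sigma$ is a procedure that, given $X\subseteq V$ and $t>0$, either returns a scenario $\sigma\in\Sigma$ with $\ev(X,\sigma)>t$ or correctly asserts that $\ev(X)\leq\alpha t$. Here supplies may be rational. The next theorem says that, up to a constant factor, choosing sinks is no harder than testing them.

\begin{theorem}
\label{thm:oracle}
Suppose that we are given an undirected dynamic network, opening costs $w$, a budget $B$, a rational deadline $T>0$, and an $\alpha$-adversary for $\Sigma$ whose answers have at most $L$ bits. With a number of steps and calls polynomial in the input size and $L$, one can either find $X\subseteq V$ with $w(X)\leq B$ and $\ev(X)\leq\alpha C\cdot T$, or conclude that no $X^*\subseteq V$ satisfies $w(X^*)\leq B$ and $\ev(X^*)\leq T$.
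\end{theorem}

When capacities are polynomially bounded, this gives the factor $O(\log^7 n)$ for every polytope of scenarios (Corollary~\ref{cor:polytope}).

It matters that all scenarios are measured against the same deadline. The {\em relative regret} of $X$ is $\max_{\sigma\in\Sigma}\ev(X,\sigma)/\min_{|X'|\leq k}\ev(X',\sigma)$. Given probabilities $\pi_\sigma$, the {\em expected evacuation time} of $X$ is $\sum_\sigma\pi_\sigma\,\ev(X,\sigma)$.

\begin{theorem}
\label{thm:hard}
Unless $P=NP$, no polynomial-time algorithm places $k$ sinks in an undirected dynamic network so as to approximate the minimum relative regret, or the minimum expected evacuation time, within a factor $2^n$. This holds even with three scenarios.
\end{theorem}

\section{Constant-factor approximation algorithm}
\label{sec:algo}

In this section, we prove Theorem~\ref{thm:main}. Let $a(v)$ be the largest amount that any scenario can bring to the vertex $v$ by the deadline. We first buy a set $Y$ of sinks that can take the amount $a(v)$ from each vertex $v$, one vertex at a time. We do this so cheaply that, for every optimal sink whose role is not taken over by $Y$, a quarter of its cost is saved. A linear program then finds a fractional set of further sinks that handles all scenarios. Once $Y$ is open, any fractional set can be rounded at a quarter of its cost, and the savings pay for this.

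\subsection{Flows and routings}

For $\mu\in\mathbb{R}_+^V$ and $\nu\in(\mathbb{R}_+\cup\{\infty\})^V$, we write $\mu\ship{t}\nu$ if some flow over time with horizon $t$ starts with $\mu(v)$ units at each vertex $v$ and ends with at most $\nu(v)$ units at each $v$. A set $X$ in place of $\nu$ stands for the vector that is $\infty$ on $X$ and $0$ elsewhere. We write $a|_Z$ for the vector equal to $a$ on $Z$ and to $0$ elsewhere, $a|_v$ for $a|_{\{v\}}$, and $ya$ for the coordinatewise product.

An {\em $(h,\gamma)$-routing} is a finite family of weighted walks, each of transit time at most $h$, in which every edge $e$ is traversed by total weight at most $\gamma c(e)$, counting both directions. We use the following standard facts, often without mention.
\begin{enumerate}
\item[(F1)] A flow over time decomposes into trajectories. Any part of them is again a flow, and so is its time reversal.
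\item[(F2)] Flows can be run one after the other, while the supply that is not involved waits. The horizons add up.
\item[(F3)] If $\mu_i\ship{t}\nu_i$, $\lambda_i>0$ and $\Lambda=\max\{1,\sum_i\lambda_i\}$, then $\sum_i\lambda_i\mu_i\ship{\Lambda t}\sum_i\lambda_i\nu_i$.
\item[(F4)] An $(h,\gamma)$-routing can be carried out in time $h+\gamma$. Conversely, if $\mu\ship{t}\nu$, then some $(t,t)$-routing on simple paths sends $\mu$ to a vector at most $\nu$.
\end{enumerate}
For (F3), combine the flows with coefficients $\lambda_i/\Lambda$, and stretch the schedule by the factor $\Lambda$ while keeping the rates. Flow that arrives early waits. Fact (F4) is the averaging argument of Fleischer and Skutella~\cite{FS07}. In one direction, feed a walk of weight $f$ at rate $f/\gamma$ for $\gamma$ time units. In the other, if flow enters an edge from both ends at the same moment, then equal amounts can wait at the two ends instead. After this change, at most $tc(e)$ units enter $e$ in total, and we take the trajectories and remove their cycles.

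We normalize $T=1$ by dividing the transit times by $T$ and multiplying the capacities by $T$. We then round every transit time down to a multiple of $1/n$. This slows down no flow. Conversely, a simple path loses less than one unit of time, so by (F4),
\begin{equation}
\label{eq:unround}
\mu\ship{t}X\text{ after rounding}\quad\Longrightarrow\quad\mu\ship{2t+1}X\text{ before rounding}.
\end{equation}
{\em The lemmas of this section refer to the rounded network.} There, a flow with integer horizon $t$ corresponds to a static flow in the time-expanded network with $tn$ layers~\cite{FF62,FT98}. All our horizons are constants. Hence $\mu\ship{t}\nu$ can be tested by a maximum flow computation, and it is expressed by a linear system of polynomial size in $\mu$, $\nu$ and flow variables. Routings with a constant bound on the transit time are likewise computed by linear programming in a layered network. We also use two properties of static flows~\cite{Sch03}. The vectors $\mu'\leq\mu$ with $\mu'\ship{t}X$ form a polymatroid, and the largest amount of $\mu$ that can reach $X$ in time $t$ is a monotone submodular function of $X$.

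Our first lemma turns separate flows into simultaneous ones. It is a length-bounded relative of the multiflow theorem of Lov\'asz~\cite{Lov76} and Cherkassky~\cite{Che77}, and its proof is a packing of disjoint moats as in~\cite{JP95}.

\begin{lemma}
\label{lem:moat}
Let $W\subseteq V$. Suppose that for each $z\in W$ we have a set $Y_z\subseteq V$ and a $(t,t)$-routing that sends $b(z)$ units from $z$ to $Y_z\cup(W\setminus\{z\})$. Then there is a single $(2t,2t)$-routing in which every $z\in W$ sends $b(z)$ units to $Y_z\cup(W\setminus\{z\})$.
\end{lemma}

\begin{proof}
Below, $z$ and $z'$ range over the vertices of $W$ with positive $b$. Given lengths $\ell:E\rightarrow\mathbb{R}_+$, let $d(z)$ be the least $\ell$-length of a walk of transit time at most $2t$ from $z$ to $Y_z\cup(W\setminus\{z\})$. By linear programming duality, it suffices to show that, for every $\ell$,
\[\sum_z b(z)d(z)\leq 2t\sum_{e\in E}c(e)\ell(e).\]
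View each edge as a segment along which $\ell$ and $\tau$ are spread uniformly. Let $B_z$ be the set of points reachable from $z$ by a walk of transit time at most $t$ and $\ell$-length less than $d(z)/2$. These sets are pairwise disjoint. Indeed, a common point of $B_z$ and $B_{z'}$ would give a walk between $z$ and $z'$ of transit time at most $2t$ and $\ell$-length less than $\max\{d(z),d(z')\}$.

Every walk in the given routing of $z$ has $\ell$-length at least $d(z)$ and transit time at most $t$. So it spends $\ell$-length at least $d(z)/2$ inside $B_z$. As this routing puts weight at most $tc(e)$ on $e$, we get $b(z)d(z)/2\leq t\sum_e c(e)\ell(e\cap B_z)$. Summing over $z$ gives the inequality.
\qed
\end{proof}

\subsection{Serving one vertex at a time}

We fix a vector $a\in\mathbb{Q}_+^V$ and select a set of well-separated {\em centers}. The first pass below is the greedy rule for weighted $k$-{\sc Center}~\cite{Ple87}. It separates each center from the heavier ones. The second pass separates it from the lighter ones as well.

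\begin{lemma}
\label{lem:centers}
One can compute in polynomial time a set $Z\subseteq\{v\mid a(v)>0\}$ with the following properties.
\begin{enumerate}
\item[(a)] $a|_v\ship{1024}a|_Z$ for every $v\in V$.
\item[(b)] For $z\in Z$ and $0<t\leq512$, every flow with horizon $t$ from $z$ to $Z\setminus\{z\}$ has value less than $t\,a(z)/256$.
\item[(c)] If $Z'\subseteq Z$, and $\frac14a|_z\ship{8}Y_z$ for every $z\in Z'$, then there is a $(16,128)$-routing in which every $z\in Z'$ sends $a(z)$ units to $Y_z$.
\item[(d)] If $a|_z\ship{2}X^*$ for every $z\in Z$, then there are pairwise disjoint sets $P_z\subseteq X^*$ with $\frac{15}{16}a|_z\ship{8}P_z$ for every $z\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Order the vertices with $a(v)>0$ by nonincreasing $a(v)$. Starting from $Z_1=\emptyset$, scan them in this order and add $v$ to $Z_1$ unless $a|_v\ship{512}Z_1$. Then, starting from $Z=\emptyset$, scan $Z_1$ in the reverse order and add $z$ to $Z$ unless $a|_z\ship{512}Z$. The words ``earlier'' and ``later'' refer to the first order.

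(a) A vertex $z\in Z_1\setminus Z$ sends $a(z)$ units to later vertices of $Z$ in time $512$. No such vertex $z'$ receives $a(z')$ units or more. Otherwise, reversing that part of the flow would show that $z'$ was rejected in the first pass. Hence $a|_z\ship{512}a|_Z$ for all $z\in Z_1$. A vertex $v\notin Z_1$ with $a(v)>0$ sends $a(v)$ units in time $512$ to vertices $z\in Z_1$ with $a(z)\geq a(v)$. The resulting vector is at most a convex combination of the vectors $a|_z$, $z\in Z_1$, so (F3) and (F2) give the claim.

(b) In time $512$, the center $z$ cannot send $a(z)$ units to the earlier centers, by the first pass, nor to the later ones, by the second. By (F3), in time $t$ it sends less than $t\,a(z)/512$ to each of the two groups.

(c) Lemma~\ref{lem:moat} gives a $(16,16)$-routing in which every $z\in Z'$ sends $a(z)/4$ units to $Y_z\cup(Z'\setminus\{z\})$. By (b) with $t=32$, less than $a(z)/8$ of this goes to other centers. Keep walks of weight $a(z)/8$ from $z$ to $Y_z$, and multiply all weights by $8$.

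(d) Lemma~\ref{lem:moat} gives a $(4,4)$-routing in which every $z\in Z$ sends $a(z)$ units to $X^*\cup(Z\setminus\{z\})$. Let $g(z,x)$ be the weight of the walks from $z$ to $x\in X^*$. Assign each $x\in X^*$ to a center $z$ that maximizes $g(z,x)$, and let $P_z$ be the set of vertices assigned to $z$.

Fix $z$, and consider its walks that end outside $P_z$. Those that end outside $X^*$ end at another center. Those that end at some $x\in P_{z'}$ can be continued to $z'$ along the reversed walks from $z'$ to $x$, because $g(z',x)\geq g(z,x)$. No walk is used beyond its weight, so we obtain an $(8,4)$-routing from $z$ to $Z\setminus\{z\}$. By (b) with $t=12$, its weight is less than $a(z)/16$. The remaining walks of $z$ reach $P_z$ in time $8$.
\qed
\end{proof}

Let $u=1032$. We call a center $z$ {\em loose} if $\frac14a|_z\ship{u}a|_{Z\setminus\{z\}}$, and {\em firm} otherwise. A constant fraction of the loose centers can be dropped.

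\begin{lemma}
\label{lem:drop}
Given a nonnegative price for each center, one can compute in polynomial time a set $D$ of loose centers that carries at least a quarter of the total price of the loose centers and satisfies $a|_Z\ship{18u}17\,a|_{Z\setminus D}$.
\end{lemma}

\begin{proof}
Attach to each center $z$ a new vertex $z^\circ$ by an edge of transit time $0$ and capacity $a(z)/u$. For a loose center $z$, (F4) gives a $(u,u)$-routing of $a(z)/4$ units from $z^\circ$ to the other new vertices. Apply Lemma~\ref{lem:moat} with $W=\{z^\circ\mid z\text{ loose}\}$ and with all target sets equal to $\{z^\circ\mid z\text{ firm}\}$. After removing the new edges, we have a $(2u,2u)$-routing in which every loose center $z$ sends $a(z)/4$ units to other centers. The capacities of the new edges ensure that every center $z'$ receives at most $2a(z')$.

We now use the majority coloring of Kreutzer et al.~\cite{KOSZW17}. Scan the loose centers in any order. Give each of them a color in $\{0,1\}$ so that at most half of the weight it sends to centers already scanned goes to its own color. Repeat this in the reverse order. The pairs of colors define four classes, and every loose center sends at least half of its weight outside its class. Let $D$ be a class of largest total price. Keep walks of weight $a(z)/8$ from each $z\in D$ to $Z\setminus D$, and multiply their weights by $8$. This is a $(2u,16u)$-routing, so $a|_D\ship{18u}16\,a|_{Z\setminus D}$.
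\qed
\end{proof}

We can now construct the first set of sinks. Let $t_0=2^{15}$.

\begin{lemma}
\label{lem:core}
Given $a$, one can compute in polynomial time a set $Y\subseteq V$ such that $a|_v\ship{t_0}Y$ for every $v\in V$, and the following holds. For every $X^*\subseteq V$ with $a|_v\ship{2}X^*$ for all $v\in V$, there is a set $M\subseteq X^*$ with
\[a|_M\ship{t_0}Y\qquad\text{and}\qquad w(Y)+\tfrac14\,w(X^*\setminus M)\leq w(X^*).\]
\end{lemma}

\begin{proof}
Compute $Z$ by Lemma~\ref{lem:centers}. For $z\in Z$, let $r_z(A)$ be the largest amount of $a|_z$ that can reach the set $A$ in time $8$. This function is monotone and submodular. A vertex $v$ is {\em large for $z$} if $r_z(\{v\})\geq a(z)/4$. In particular, $z$ is large for itself. Let $Y_z$ be the cheaper of the following two sets:
\begin{itemize}
\item a single cheapest vertex that is large for $z$;
\item the set built by the greedy rule of Wolsey~\cite{Wol82} from the vertices that are not large for $z$. The rule adds a vertex with the best ratio of increase in $r_z$ to cost, until $r_z$ reaches $a(z)/4$. This option is discarded if that value is never reached.
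\end{itemize}
Apply Lemma~\ref{lem:drop} with the prices $w(Y_z)$, and output $Y=\bigcup_{z\in Z\setminus D}Y_z$.

By Lemma~\ref{lem:centers}(c), we have $a|_{Z\setminus D}\ship{144}Y$. Therefore, for every vertex $v$,
\[a|_v\ship{1024}a|_Z\ship{18u}17\,a|_{Z\setminus D}\ship{17\cdot144}Y,\]
and these horizons add up to $22048\leq t_0$.

Now let $X^*$ be as in the statement, and take the sets $P_z$ from Lemma~\ref{lem:centers}(d). If $P_z$ contains a vertex that is large for $z$, fix one and call it $x_z$. Then $w(Y_z)\leq w(x_z)$. Otherwise, we claim that $w(Y_z)\leq\frac34w(P_z)$. As long as the greedy value is below $a(z)/4$, the increases offered by the vertices of $P_z$ add up to at least $(\frac{15}{16}-\frac14)a(z)=\frac{11}{16}a(z)$. So each step gains at least $\frac{11}{16}a(z)/w(P_z)$ per unit of cost. The final value is below $a(z)/2$, since no large vertex is used. The cost is thus at most $\frac{8}{11}w(P_z)$, which proves the claim. In both cases $w(Y_z)\leq w(P_z)$.

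Let $Z'$ be the set of firm centers for which $x_z$ exists, and let $M=\{x_z\mid z\in Z'\}$. By the choice of $D$ and the disjointness of the sets $P_z$,
\[w(Y)\leq\sum_{z\text{ firm}}w(Y_z)+\frac34\sum_{z\text{ loose}}w(Y_z)\leq w(M)+\frac34\,w(X^*\setminus M),\]
which is the required cost bound.

It remains to show that $a|_M\ship{t_0}Y$. We first check that $a(x_z)\leq2a(z)$ for $z\in Z'$. Suppose not. In the flow $a|_{x_z}\ship{1024}a|_Z$, at most $a(z)$ units end at $z$, so more than $a(z)/4$ units end at other centers. Since $z$ can send $a(z)/4$ units to $x_z$ in time $8$, we get $\frac14a|_z\ship{1032}a|_{Z\setminus\{z\}}$. This contradicts the firmness of $z$.

Finally, apply Lemma~\ref{lem:centers}(c) to $Z'$ with the targets $\{x_z\}$, then reverse and double the flow. This gives $a|_M\ship{288}2a|_{Z'}$. As $Z'\subseteq Z\setminus D$, we also have $2a|_{Z'}\ship{288}Y$.
\qed
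\end{proof}

\subsection{Rounding a fractional set of sinks}

In the next two lemmas, $Y$ is any set with $a|_v\ship{t_0}Y$ for all $v\in V$. The vectors $p$ and $y$ are rational, and we may assume that they vanish wherever $a$ does. Neither lemma refers to the scenarios, which is why their number does not affect the ratio.

\begin{lemma}
\label{lem:quarter}
Given $p\geq0$, one can compute in polynomial time a set $X\subseteq V$ and a vector $0\leq x\leq p$ such that $xa\ship{4t_0}X\cup Y$, $w(x)\geq w(p)/4$ and $w(X)\leq4w(p)$.
\end{lemma}

\begin{proof}
Define
\[\Phi(X)=\max\{w(x)\mid 0\leq x\leq p,\ xa\ship{4t_0}X\cup Y\}.\]
In the variables $xa$, this is the maximum of a linear function with coefficients $w(v)/a(v)$ over a polymatroid. Sort the vertices by decreasing coefficient, and let $A_i$ consist of the first $i$ of them. By the greedy algorithm for polymatroids, $\Phi(X)$ is a fixed nonnegative combination of the largest amounts of $(pa)|_{A_i}$ that can reach $X\cup Y$. So $\Phi$ is monotone and submodular, and it can be evaluated by maximum flow computations.

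Draw two independent random sets $R$ and $R'$, each of which contains every vertex $v$ independently with probability $q(v)=\min\{1,p(v)\}$. We claim that $\mathbb{E}[\Phi(R)]\geq w(p)/2$. For every set $W$, use Lemma~\ref{lem:moat} to fix a $(2t_0,2t_0)$-routing in which each $v\in W$ sends $a(v)$ units to $Y\cup(W\setminus\{v\})$. Take the routing of $W=R\cup R'$, and keep the walks that start in $R'$ and end in $R\cup Y$. Conditionally on $W$, distinct vertices are still independent, and each vertex of $W$ belongs to $R$ with probability at least $1/2$. The expected weight kept from $v$ is therefore at least $q(v)a(v)/2$.

For fixed $R$, average the kept routings over $R'$. The result is a $(2t_0,2t_0)$-routing to $R\cup Y$ that sends $x^R(v)a(v)$ units from each $v$, where $x^R(v)\leq q(v)$ and $\mathbb{E}[x^R(v)]\geq q(v)/2$. If $p(v)>1$, then $v\in R$ always, and we raise $x^R(v)$ to $p(v)$ by leaving that supply where it is. Since $\Phi(R)\geq w(x^R)$, the claim follows.

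The algorithm itself is deterministic. Starting from $X=\emptyset$, it adds a vertex $v$ as long as some $v$ satisfies $\Phi(X\cup\{v\})-\Phi(X)\geq w(v)/4$. At the end, $w(X)\leq4\Phi(X)\leq4w(p)$. By submodularity, $\Phi(R)\leq\Phi(X)+w(R)/4$ for every set $R$. Taking expectations and using $\mathbb{E}[w(R)]\leq w(p)$ gives $\Phi(X)\geq w(p)/4$. We return $X$ and the greedy maximizer $x$.
\qed
\end{proof}

Repeating this step on what remains would lose a logarithmic factor. To avoid this, we give later rounds a geometrically smaller share of the capacity.

\begin{lemma}
\label{lem:round}
Given $y\geq0$, one can compute in polynomial time a set $X'\subseteq V$ with $w(X')\leq w(y)/4$ and $ya\ship{3585\,t_0}X'\cup Y$.
\end{lemma}

\begin{proof}
Let $y_0=y$ and $\gamma_j=112\cdot(7/8)^j$. While $w(y_j)>1$, apply Lemma~\ref{lem:quarter} to $p=y_j/\gamma_j$, obtaining $X_j$ and $x_j$, and put $y_{j+1}=y_j-\gamma_jx_j$. Then $w(y_j)\leq(3/4)^jw(y)$, so the process stops after polynomially many rounds, say at $y_J$. The numbers keep polynomial size. Indeed, the entries of a greedy maximizer $x_ja$ are differences of maximum flow values. So the entries of $y_ja$ are integer combinations of the entries of $ya$ and of the numbers $\gamma_ic(e)/n$ with $i<j$.

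The set $X'=\bigcup_jX_j$ has cost
\[w(X')\leq\sum_j\frac{4w(y_j)}{\gamma_j}\leq\frac{4w(y)}{112}\sum_{j\geq0}\Bigl(\frac67\Bigr)^j=\frac{w(y)}{4}.\]
We have $y=\sum_{j<J}\gamma_jx_j+y_J$ and $\sum_j\gamma_j\leq896$. By (F3), the vector $\sum_{j<J}\gamma_jx_ja$ reaches $X'\cup Y$ in time $896\cdot4t_0=3584\,t_0$. Since costs are at least $1$, we have $\sum_vy_J(v)\leq1$, and (F3) gives $y_Ja\ship{t_0}Y$.
\qed
\end{proof}

\subsection{The algorithm}

For a scenario $\sigma$, let $a^\sigma(v)$ be the largest amount of $\sigma$ that can reach $v$ in time $1$ in the rounded network. If $\sigma\ship{1}X^*$, then
\begin{equation}
\label{eq:gather}
\sigma\ship{1}a^\sigma|_{X^*}\qquad\text{and}\qquad a^\sigma|_v\ship{2}X^*\text{ for every }v\in V.
\end{equation}
The first relation holds because a sink $x$ receives at most $a^\sigma(x)$. For the second, reverse the flow that gathers $a^\sigma(v)$ units at $v$. This produces a vector at most $\sigma$, which can be sent to $X^*$.

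\begin{proof}[of Theorem~\ref{thm:main}]
Let $a(v)=\max_{\sigma\in\Sigma}a^\sigma(v)$, and compute $Y$ by Lemma~\ref{lem:core}. Solve the linear program
\[\min\ w(y)\quad\text{subject to}\quad y\geq0\quad\text{and}\quad\sigma\ship{t_0+1}Y+ya\ \text{ for all }\sigma\in\Sigma.\]
It has polynomial size, and the all-ones vector is feasible. Round an optimal solution $y$ to a set $X'$ by Lemma~\ref{lem:round}, and return $X=X'\cup Y$.

In the rounded network, every scenario reaches $X$ in time $3586\,t_0+1$. By~(\ref{eq:unround}), we get $\ev(X)\leq7172\,t_0+3\leq C$.

Let $X^*$ satisfy $\ev(X^*)\leq1$. By~(\ref{eq:gather}), Lemma~\ref{lem:core} applies to $X^*$ and provides a set $M$. Every scenario satisfies
\[\sigma\ship{1}a|_{X^*}\ship{t_0}Y+a|_{X^*\setminus M},\]
so the indicator vector of $X^*\setminus M$ is feasible for the linear program. Hence
\[w(X)\leq w(Y)+\tfrac14w(y)\leq w(Y)+\tfrac14w(X^*\setminus M)\leq w(X^*),\]
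as required.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:k}]
We first move the sinks to vertices, losing a factor at most $2$. If an edge contains two or more sinks, replace them by its two ends. If it contains one sink, move that sink to the nearer end. Flow coming from the nearer end now stops earlier. Flow coming from the farther end continues along the edge, for no longer than it has already spent on it. This change does not depend on the scenario.

The optimum over vertex sets is $0$ exactly when at most $k$ vertices ever hold supply. If it is positive and finite, then it lies between $1/\sum_ec(e)$ and $\sum_e\tau(e)+\max_{\sigma}\sum_v\sigma(v)$. Run the algorithm of Theorem~\ref{thm:main} with unit costs for the polynomially many powers of two $T$ that cover this range. Return the answer for the least $T$ that yields at most $k$ sinks. This $T$ is at most twice the optimum over vertex sets.
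\qed
\end{proof}

\section{Implicit sets of scenarios}

The algorithm above looks at the scenarios only to compute $a$ and to solve the linear program. In this section, we let an adversary do both. We use the round-or-cut method of Carr et al.~\cite{CFLP00}.

\begin{proof}[of Theorem~\ref{thm:oracle}]
Normalize and round the network as in Section~\ref{sec:algo}. The algorithm runs in phases. It maintains a vector $a$, initially $0$, in which every positive entry $a(v)$ equals $a^\sigma(v)$ for some $\sigma\in\Sigma$. At the start of a phase, it computes $Y$ from $a$ by Lemma~\ref{lem:core}. We call a scenario {\em tame} if $a^\sigma\leq2a$. Let $K$ be the set of vectors $y\in[0,1]^V$ such that
\[w(y)\leq4(B-w(Y))\quad\text{and}\quad\sigma\ship{2t_0+1}Y+2ya\ \text{ for all tame }\sigma\in\Sigma.\]
Suppose that some $X^*$ has $w(X^*)\leq B$ and $\ev(X^*)\leq1$. By~(\ref{eq:gather}), Lemma~\ref{lem:core} applies to $X^*$, and every tame scenario satisfies $\sigma\ship{1}2a|_{X^*}\ship{2t_0}Y+2a|_{X^*\setminus M}$. So $K$ contains the indicator vector of $X^*\setminus M$.

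We run the ellipsoid method~\cite{GLS93} on $K$. Given a point $y\in[0,1]^V$ that satisfies the cost constraint, round it to $X'$ by Lemma~\ref{lem:round}. The set $X=X'\cup Y$ has cost at most $B$. Call the adversary with $X$ and the time $C$. There are three cases.
\begin{itemize}
\item It asserts that $\ev(X)\leq\alpha C$. We return $X$.
\item It returns a scenario $\sigma$ that is not tame. We replace $a$ by the coordinatewise maximum of $a$ and $a^\sigma$, and start a new phase.
\item It returns a tame scenario $\sigma$. Then $y$ violates the constraint of $\sigma$. Otherwise $\sigma$ would reach $X$ in time $7172\,t_0+1$ in the rounded network, and~(\ref{eq:unround}) would give $\ev(X,\sigma)\leq14344\,t_0+3\leq C$. A minimum cut in the time-expanded network yields a linear inequality that is valid for $K$ and violated by $y$. Its size is polynomial and does not depend on $y$.
\end{itemize}
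If only the third case occurs, then after polynomially many steps the ellipsoid method shows that $K$ is empty, and we report that $X^*$ does not exist. In each new phase, some entry of $a$ becomes positive or at least doubles. The numbers $a^\sigma(v)$ have polynomial size, so there are polynomially many phases.
\qed
\end{proof}

An adversary for a polytope of scenarios can be built from the following result of Ghaffari, Haeupler and Zuzic.

\begin{theorem}[\cite{GHZ21}]
\label{thm:GHZ}
Let $H$ be an undirected graph whose number of vertices and whose positive integer capacities are polynomial in $n$. Let $h$ be polynomial in $n$ and at least the diameter of $H$. Then each pair of vertices can be given a distribution over paths with $O(h\log^7n)$ edges, so that the following holds. For every demand, routing by these distributions has congestion $O(\log^4n)$ times the least congestion attainable on paths with at most $h$ edges.
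\end{theorem}

\begin{corollary}
\label{cor:polytope}
If the capacities are polynomially bounded in $n$ and $\Sigma\subseteq\mathbb{R}_+^V$ is a polytope given by linear inequalities, then the conclusion of Theorem~\ref{thm:oracle} can be reached in polynomial time with $\alpha=O(\log^7n)$.
\end{corollary}

\begin{proof}
We describe the adversary on input $X$ and $t$, in the original network. If some scenario has supply at distance more than $t$ from $X$, we find such a scenario by linear programming and return it. Otherwise, delete the vertices at distance more than $t$ from $X$ and the edges with $\tau(e)>t$. Replace each remaining edge by a path of $\max\{1,\lceil n\tau(e)/t\rceil\}$ edges of the same capacity, and contract $X$ to a root. A simple path of transit time at most $t$ now has at most $2n$ edges. So the new graph $H$ has diameter at most $h=6n$.

Let $Q$ be the set of supply vectors that can be routed to the root with congestion $t$ on paths with at most $h$ edges. It has a linear description of polynomial size, and by (F4) it contains every scenario with $\ev(X,\sigma)\leq t$. By Theorem~\ref{thm:GHZ}, there are unit flows $R_v$ from the vertices $v$ to the root, on paths with $O(h\log^7n)$ edges, and a number $\rho=O(t\log^4n)$, such that $\sum_v\sigma(v)R_v(e)\leq\rho c(e)$ for all $\sigma\in Q$ and all edges $e$. As in Azar et al.~\cite{ACFKR04}, we compute such flows with the ellipsoid method, since separation amounts to linear optimization over $Q$.

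For each edge $e$, find a vertex $\sigma$ of $\Sigma$ that maximizes $\sum_v\sigma(v)R_v(e)$. If the maximum exceeds $\rho c(e)$, then $\sigma\notin Q$, and we return $\sigma$. If this never happens, then every scenario has an $(O(t\log^7n),\rho)$-routing to $X$, and $\ev(X)=O(t\log^7n)$.
\qed
\end{proof}

\section{Hardness of scenario-dependent deadlines}

In this section, we reduce from the NP-complete problem {\sc 3-Dimensional Matching}. Its input consists of disjoint sets $U_1,U_2,U_3$ of size $k$ and of $m$ triples from $U_1\times U_2\times U_3$, and it asks whether $k$ of the triples cover all elements. Bhatia et al.~\cite{BGKS98} used this problem for $k$-{\sc Center} with three different metrics. We show that a single dynamic network can play the role of all three.

\begin{proof}[of Theorem~\ref{thm:hard}]
Create a vertex for each triple and for each element, and give each element two pendant leaves. Join every element to the triples that contain it. The graph has $n=m+9k$ vertices. Let $K=13\cdot2^n$. All edges at an element of $U_j$ have transit time $L_j=K^j$ and capacity $c_j=(mK)^j$. For $j=1,2,3$, the scenario $\sigma_j$ puts $c_jL_j$ units on each leaf of each element of $U_j$. Its probability is $1/(\Lambda L_j)$, where $\Lambda=\sum_i1/L_i$.

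The optimum for $\sigma_j$ alone is at most $2L_j$, using the sinks $U_j$. It is at least $L_j$, because the $2k$ sources are at pairwise distance at least $2L_j$.

For the forward direction, suppose that $k$ triples cover all elements, and take them as sinks. Then $\sigma_j$ has a $(2L_j,2L_j)$-routing. So the relative regret is at most $4$, and the expected time is at most $12/\Lambda$.

For the converse direction, suppose that there is no such cover, and let $X$ be a set of at most $k$ sinks. Represent a sink at a vertex by that vertex, a sink inside a pendant edge by its element, and a sink inside any other edge by its triple. For an element $z$, let $S_z$ consist of $z$, its leaves and the triples containing it. A triple lies in three of these $3k$ sets, and every other vertex lies in one. So some $S_z$, say with $z\in U_j$, contains no representative. The $2c_jL_j$ units in $S_z$ must then cross an entire edge from a triple to an element of some $U_i$ with $i\neq j$. For $i>j$, this takes time at least $KL_j$. The edges with $i<j$ have total capacity at most $2mc_{j-1}=2c_j/K$. Hence $\ev(X,\sigma_j)\geq KL_j$. So the relative regret is at least $K/2$, and the expected time is at least $K/\Lambda$. For both objectives, the gap exceeds $2^n$.
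\qed
\end{proof}

We end by showing that a list of scenarios cannot be summarized by one supply vector, even for a common deadline.

\begin{proposition}
\label{prop:single}
For all integers $\beta\geq\alpha\geq4$, there are an undirected dynamic network with unit capacities and transit times, and a list $\Sigma$, for which no vector $\sigma^*\in\mathbb{R}_+^V$ satisfies both of the following for all $X\subseteq V$:
\[\ev(X)\leq4\ \Rightarrow\ \ev(X,\sigma^*)\leq\alpha,\qquad\qquad\ev(X,\sigma^*)\leq\alpha\ \Rightarrow\ \ev(X)\leq\beta.\]
\end{proposition}

\begin{proof}
Let $H$ be a regular graph of degree more than $2\beta$ and girth more than $2\alpha+3$. Put $q=|V(H)|+|E(H)|$ and $N=\alpha q^3+1$. Take $N$ copies of the vertex--edge incidence graph of $H$, and denote the vertices of the $j$-th copy by $v_j$ and $e_j$. For each $v\in V(H)$, add a vertex $v'$ adjacent to all the $v_j$, and a vertex $v''$ adjacent only to $v'$. The $j$-th scenario has one unit at each vertex $e_j$. Suppose that $\sigma^*$ exists.

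Let $X_j$ consist of all vertices outside the $j$-th copy. Then $\ev(X_j)\geq|E(H)|/|V(H)|>\beta$, and so $\ev(X_j,\sigma^*)>\alpha$. A total supply of at most one unit could leave the copy in time $3$. Hence $\sigma^*$ puts more than $1/q$ on some vertex of each copy. By the pigeonhole principle, some vertex or edge $p$ of $H$ carries more than $N/q^2>\alpha q$ units over all its copies.

Let $H'$ be the subgraph of $H$ induced by the ball of radius $\alpha+1$ around $p$, or around an end of $p$ if $p$ is an edge. It is a tree. Let $X$ consist of all vertices except the $e_j$, $v_j$ and $v'$ with $e\in E(H')$ and $v\in V(H')$. We can match the edges $e$ of $H'$ to distinct ends $v$. The paths $e_jv_jv'v''$ then form a $(3,1)$-routing, so $\ev(X)\leq4$. However, in time $\alpha$, the supply on the copies of $p$ can only reach sinks of the form $v''$, and these can receive at most $\alpha q$ units. So $\ev(X,\sigma^*)>\alpha$, a contradiction.
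\qed
\end{proof}

\section{Conclusion}

We have shown that, on general undirected dynamic networks, the worst evacuation time over any list of scenarios can be approximated within a constant factor without exceeding the budget. In contrast, relative regret and expected time are inapproximable with three scenarios. We leave two questions open. The first is the best possible constant in Theorem~\ref{thm:main}. The $k$-{\sc Supplier} problem gives a lower bound of $3$ unless $P=NP$~\cite{HS86}, and our upper bound is very far from it. The second is whether a constant factor remains possible when the scenarios have two different deadlines, a case that lies between Theorems~\ref{thm:main} and~\ref{thm:hard}.

\end{document}
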